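# The Price of Unknown Input Delays in Informativity-Based LQ Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies data-driven control of a discrete-time linear plant with $n$ measured states and $m$ inputs, each with its own unknown constant delay.

For noise-free data and unbounded delays, we find the shortest state record on which one fixed input determines the delay of every active channel, for every plant and initial state. It has exactly $(m+1)(n+1)+n$ transitions, and it also identifies every controllable plant.

For process noise with a known bound $\sigma$ and delays at most $D$, we use a random binary input and $O(mn^4+mn^2\log(D+1))$ transitions. Suppose that the known-delay linear quadratic (LQ) design is feasible for the true delays at the noise bound $C\sigma$, where $C=O(n^9)$. Then, with high probability, *any* delay vector that fits the data and makes this design feasible yields a controller that stabilizes the true plant and meets its LQ bound from zero past inputs. No bound on the plant matrices is assumed, and the chosen delays may be wrong. An example shows that feasibility for the true delays cannot be omitted.

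## 1. Introduction

The informativity approach to data-driven control asks for one controller that works for every model consistent with the data [2]. For noisy data, the matrix S-lemma turns this requirement into a linear matrix inequality (LMI) [3]. Ayaka, Namba and Takaba [1] obtained such an LMI for the sub-optimal LQ regulator of an input-delay system. Their condition uses only the regressor $(x_t,u_{t-d})$, whose dimension does not grow with the delay $d$. However, this regressor cannot be formed unless $d$ is known.

There are two obvious ways to proceed when the delays are only known to be at most $D$. One is to regress on all candidate lags, which needs at least $m(D+1)$ samples for a full-rank regressor. The other is to require a common Lyapunov function for all consistent models of all delays. Section 5.1 shows that this can fail at arbitrarily small noise, even for a scalar plant and a rich input.

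In this paper, we justify a third procedure: run the known-delay design for each candidate delay vector, and accept any candidate for which it succeeds with a margin.

Several works are related to this problem. Rueda-Escobedo, Fridman and Schiffer [4] give sufficient data-based LMIs for systems with unknown delays. Dinh, Nguyen, Peregudin and Dogadin [5] study output feedback under unknown input delays through quadratic certificates, and give an exact robustness margin for a fixed delay. Unknown delays have also been treated as a sparse identification problem [6]. Our question is different: how much worse off is the designer than one who is told the delays, uniformly over all plants?

For known delays, $m(n+1)+n$ transitions suffice for one input to identify every controllable plant from every initial state [7], and no fewer do [8]. Peregudin and Dinh [9] compare short and long experiments for delay-free robust stabilization under spectral assumptions. The robust fundamental lemma [10] has constants that depend on the plant. To our knowledge, neither the exact experiment length nor a plant-independent noise comparison was available for unknown delays.

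The contributions of this paper are as follows.

Firstly, for noise-free data, unknown and unbounded delays cost exactly $n+1$ additional transitions, whatever the number of channels (Theorem 1). The lower bound holds for every input that must determine the delays of all plants, controllable or not.

Secondly, for noisy data and a sufficiently exciting input, unknown delays cost at most a factor $O(n^9)$ in the noise bound. There is no further loss in the LQ level for initial conditions with zero past inputs (Theorem 2). The factor does not depend on the plant, the weights, $m$ or $D$, and the record length is logarithmic in $D$.

Thirdly, consider the setting of [1], with one common delay, and a plant that is not open-loop stable. Under the hypotheses of Theorem 2, the true delay is the smallest one consistent with the data (Corollary 1).

Our dimension count is in the spirit of Sontag [11], and our splicing of data trajectories adapts the weaving idea of [12].

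The rest of the paper is arranged as follows. Section 2 formulates the problem. Section 3 treats noise-free data, and Section 4 gives the main result for noisy data. Section 5 presents two examples, and Section 6 concludes. The two longer proofs are in the appendices.

## 2. Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|\xi|_S^2=\xi^\top S\xi$. The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. A polynomial in $z$ acts on sequences through the forward shift.

### 2.1 Data-Based System Description

A *model* $(A,B,d)$ consists of $A\in\mathbb R^{n\times n}$, $B=[b_1\ \cdots\ b_m]\in\mathbb R^{n\times m}$ and a vector $d$ of nonnegative integer delays. It describes the system
$$
x_{t+1}=Ax_t+Bv_t+w_t,\qquad v^i_t=u^i_{t-d_i}. \tag{1}
$$
Put $\theta=[A\ B]$ and $\zeta_t=(x_t,v_t)$. Primes denote the corresponding objects of a second model.

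The data are the states $x_0,\dots,x_T$ and all inputs before time $T$. Thus $T$ counts recorded transitions, and the input starts earlier. Define
$$
X_-=[x_0\ \cdots\ x_{T-1}],\quad X_+=[x_1\ \cdots\ x_T],\quad U_d=[v_0\ \cdots\ v_{T-1}],\quad Z_d=\begin{bmatrix}X_-\\U_d\end{bmatrix}.
$$

For noisy data, we make the following assumption.

**Assumption 1.** The delays are at most $D$, and $\|[w_0\ \cdots\ w_{T-1}]\|\le\sigma\sqrt T$, where $D$ and $\sigma>0$ are known.

This is the noise model of [1] with $\Phi=\operatorname{diag}(\sigma^2TI,-I)$. The noise and $x_0$ may depend arbitrarily on the whole input. The plants with delay vector $d$ that are consistent with the data form the set
$$
\Sigma_d(\sigma)=\{\theta:\ \|X_+-\theta Z_d\|\le\sigma\sqrt T\}.
$$
For two delay vectors, let $\Lambda=\{i:d_i\ne d'_i\}$, and let $B_\Lambda$ consist of the columns of $B$ indexed by $\Lambda$.

### 2.2 Sub-Optimal Linear Quadratic Regulator Problem

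For a given $d$, the augmented state $\xi_t$ consists of $x_t$ and the stored inputs $u^i_{t-j}$, $1\le j\le d_i$. Let $E=[I_n\ 0]^\top$. The feedback $u_t=K\xi_t$ gives the closed loop $\xi_{t+1}=F_\theta\xi_t+Ew_t$. As in [1], performance is measured without noise, by
$$
J=\sum_{t=0}^\infty\left(x_t^\top Qx_t+u_t^\top Ru_t\right),\qquad Q\succeq0,\quad R\succeq0 .
$$

**Definition 1.** A gain $K$ is a *$\gamma$-regulator for $(d,\sigma)$* if there is a matr$S$ with $0\prec S\preceq\gamma I$ such that
$$
F_\theta^\top SF_\theta-S+EQE^\top+K^\top RK\prec0\qquad\forall\,\theta\in\Sigma_d(\sigma). \tag{2}
$$

The existence of such a gain is informativity for sub-optimal LQ control when $d$ is known. The matrix S-lemma reduces its computation to an LMI [1,3]. Extra weights on the stored inputs, as in [1], only strengthen (2).

**Definition 2.** Let $C>1$. A delay vector $d\in\{0,\dots,D\}^m$ is *certified* if $\Sigma_d(\sigma)\neq\emptyset$ and, for some $\gamma$, there is a $\gamma$-regulator for $(d,C\sigma)$.

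Certification can be checked from the data. The question is whether a regulator computed for a certified, but possibly wrong, delay vector works on the true plant.

## 3. Shortest Experiment for Noise-Free Data

In this section, $w=0$ and the delays are unbounded.

**Definition 3.** An input $(u_t)_{t<T}$ is *universal* if, whenever two models $(A,B,d)$ and $(A',B',d')$ satisfy (1) for the same $x_0,\dots,x_T$,

- (a) $d'_i=d_i$ for every $i$ with $b_i\ne0$;
- (b) $(A',B')=(A,B)$ if $(A,B)$ is controllable.

**Theorem 1.** Let $T_*=(m+1)(n+1)+n$. If $T\ge T_*$, an input with independent standard Gaussian entries is almost surely universal. If $T<T_*$, no input satisfies (a).

*Proof.* (Sufficiency) We may take $T=T_*$. Put $N=(m+1)(n+1)$. There are countably many pairs $(d,d')$, so we fix one. Let $k=|\Lambda|$ and
$$
\chi(z)=\det(zI-A),\qquad G(z)=(zI-A')\operatorname{adj}(zI-A).
$$
Both are monic of degree $n$. Eliminating $x$ from the two state equations gives $G(z)Bv=\chi(z)B'v'$ at $t=0,\dots,N-1$. Hence, for each $\ell\in\mathbb R^n$, the filter
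$$
q_i(z)=\ell^\top G(z)b_i\,z^{-d_i}-\chi(z)\,\ell^\top b'_i\,z^{-d'_i} \tag{3}
$$
satisfies $\sum_iq_i(z)u^i=0$ at these $N$ times.

For a fixed $q\neq0$, these are $N$ independent linear conditions on $u$. Therefore, given a semialgebraic cone of filters of dimension at most $N$, almost no input is annihilated by a nonzero member of it. Indeed, the unit-norm members form a set of dimension at most $N-1$, and each imposes $N$ conditions. We now place a suitable filter (3) in one of finitely many such cones. Let $\rho=\operatorname{rank}B_\Lambda$.

Suppose that $\rho\ge1$. Choose $\ell\ne0$ in the range of $B_\Lambda$ such that the first $\rho-1$ entries of $\ell^\top B'_\Lambda$ vanish. Then $\ell^\top b_i\ne0$ for some $i\in\Lambda$. For this $i$, the second term in (3) is zero or has a different degree from the first, so $q\neq0$. The filter is determined by the following objects:

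- the unchanged channels, with $(m-k)(n+1)$ parameters;
- the $(n+1)\times k$ coefficient matrix of $\ell^\top G(z)B_\Lambda$, which has rank at most $\rho$ and hence $\rho(n+1+k-\rho)$ parameters;
- $\chi$ and $\ell^\top B'_\Lambda$, with $n$ and $k-\rho+1$ parameters.

The total is $N-(k-\rho)(n-\rho)\le N$. Thus, almost surely, $\rho\geq1$ does not occur, and (a) holds.

If $\rho=0$, all filters (3) lie in a cone of dimension at most $(m-k)(n+1)+n+k\le N$ when $k\ge1$, and at most $m(n+1)$ when $k=0$. Almost surely, they must all vanish. This gives $B'_\Lambda=0=B_\Lambda$, and $G(z)b_i=\chi(z)b'_i$ for $i\notin\Lambda$. The leading coefficients yield $B'=B$. Then $(A-A')\operatorname{adj}(zI-A)B=0$, and controllability gives $A'=A$.

(Necessity) See Appendix A. ∎

## 4. Data-Driven Sub-Optimal LQR Synthesis with Unknown Delays

Put $H=4n^2$. For a pair $(d,d')$, let $L_i$ be the set of integers $j$ with $|j+d_i|\le H$ or $|j+d'_i|\le H$. We need a condition of restricted isometry type, which involves only the input.

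**Assumption 2.** For all $d,d'\in\{0,\dots,D\}^m$, we have $\|U_d\|\le2\sqrt T$, and the matrix $\mathcal H$ with rows
$$
(u^i_{t+j})_{t=H,\dots,T-1-H},\qquad 1\le i\le m,\quad j\in L_i,
$$
satisfies $\mathcal H\mathcal H^\top\succeq(T/4)I$. In particular, $T\ge4H+1$.

**Lemma 1.** There is an absolute constant $c$ such that independent, uniformly distributed inputs $u^i_t\in\{\pm1\}$ satisfy Assumption 2 with probability at least $1-p$ whenever
$$
T\ge c\,n^2\left(mn^2+m\log(D+1)+\log(1/p)\right).
$$

*Proof.* For a fixed unit vector $q$, write $\mathcal H^\top q=\mathcal Tu$, where $\mathcal T$ is a convolution matrix. Then $\|\mathcal T\|_F^2=T-2H$. Also $\|\mathcal T\|^2\le4H+2$, since each channel has at most $4H+2$ taps. By the Hanson–Wright inequality [13],
$$
\Pr\left(\left||\mathcal Tu|^2-\|\mathcal T\|_F^2\right|>\|\mathcal T\|_F^2/10\right)\le2\exp\left(-c'\|\mathcal T\|_F^2/\|\mathcal T\|^2\right).
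$$
Take a union bound over a $1/4$-net of size at most $9^{m(4H+2)}$ and over the $(D+1)^{2m}$ pairs. This gives $\|\mathcal H\mathcal H^\top/(T-2H)-I\|\le1/5$. The same argument bounds $\|U_d\|$. ∎

The key fact is that two certified delay vectors can differ only in channels whose gain is comparable to the noise.

**Lemma 2 (Delay agreement).** There is an absolute constant $c_1$ such that the following holds for every sufficiently large absolute constant $c_0$ and $C=c_0n^9$. Let Assumption 2 hold, let $\theta\in\Sigma_d(\sigma)$ and $\theta'\in\Sigma_{d'}(\sigma)$, and let $d$ be certified. If $d'$ is certified, or if $d'\le d$ componentwise, then
$$
\max\{\|B_\Lambda\|,\|B'_\Lambda\|\}\le c_1n\sigma. \tag{4}
$$

*Proof.* See Appendix B. ∎

We now show that a certified design tolerates this much disagreement. Set
$$
\varepsilon=\sigma\sqrt T,\qquad r=(C-1)\varepsilon,
$$
and define the data norm
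$$
|\zeta|_d=\sup\{c^\top\zeta:|c^\top Z_d|\le1\}=\min\{|g|:Z_dg=\zeta\},
$$
which is infinite outside the range of $Z_d$. By Assumption 2, $\zeta=(x,v)$ satisfies $|v|\le2\sqrt T|\zeta|_d$.

Let $\theta\in\Sigma_d(\sigma)$, and let $K$ be a regulator for $(d,C\sigma)$. If $|\omega|\le1$ and $|c^\top Z_d|\le1$, then $\theta+r\omega c^\top\in\Sigma_d(C\sigma)$. By (2), the closed-loop regressor $\zeta$ of every state $\xi$ therefore has $|\zeta|_d<\infty$, and
$$
|F_\theta\xi+Ew|_S^2-|\xi|_S^2+x^\top Qx+u^\top Ru\le0\qquad\text{whenever }|w|\le r|\zeta|_d. \tag{5}
$$

Now let $\theta\in\Sigma_d(\sigma)$ be the true plant, with $d$ certified. Let $d'$ be certified, $\theta'\in\Sigma_{d'}(\sigma)$, and let $K$ be a $\gamma$-regulator for $(d',C\sigma)$. We apply (5) to the primed model. Its constraint holds strictly when $w=0$ and $x\neq0$. Hence the scalar S-lemma gives $\alpha\ge0$ such that, for all $\xi'$ and $w$,
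$$
|F_{\theta'}\xi'+Ew|_S^2-|\xi'|_S^2+x^\top Qx+u^\top Ru\le\alpha\left(|w|^2-r^2|\zeta'|_{d'}^2\right). \tag{6}
$$
Setting $\xi'=0$ shows that $\alpha>0$. The primed loop is therefore stable, and its $\ell^2$ gain from $w$ to $r|\zeta'|_{d'}$ is at most one.

The true plant under $K$ is the primed loop driven by
$$
w_t=(\theta^0-\theta')\zeta'_t+B_\Lambda v_{\Lambda,t},
$$
where $\theta^0$ is $\theta$ with $B_\Lambda$ replaced by zero. By (4),
$$
\|(\theta^0-\theta')Z_{d'}\|\le2\varepsilon+2\sqrt T\|B_\Lambda\|\lesssim n\varepsilon .
$$
If the past inputs in $\Lambda$ are zero, then $v_\Lambda$ and $v'_\Lambda$ have the same $\ell^2$ norm. Consequently, for large $c_0$,
$$
\sum_t|w_t|^2\le\frac{r^2}{4}\sum_t|\zeta'_t|_{d'}^2 .
$$
The feedback operator from $w$ back to $w$ is thus stable, strictly causal and of gain at most $1/2$. By the small-gain theorem, the true closed loop is exponentially stable. Summing (6) over $t$ gives $J\le|\xi'_0|_S^2$.

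We have proved the main result of this paper.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $C=c_0n^9$ with a sufficiently large absolute constant $c_0$. Assume that the true delay vector $d$ is certified. Let $d'$ be any certified delay vector, and let $K$ be any $\gamma$-regulator for $(d',C\sigma)$. Then $u_t=K\xi'_t$ exponentially stabilizes the true plant, and
$$
J\le\gamma|\xi'_0|^2
$$
for every initial condition whose past inputs are zero in the channels with $d'_i\ne d_i$.

**Corollary 1.** Under the hypotheses of Theorem 2, suppose that all channels have the same delay and that $A$ is not Schur stable. Then the true delay is the smallest common delay $d'$ with $\Sigma_{d'}(\sigma)\neq\emptyset$.

*Proof.* If a smaller delay were consistent, Lemma 2 would give $\|B\|\le c_1n\sigma$. Then $[A\ 0]\in\Sigma_d(C\sigma)$, and no gain stabilizes this plant. ∎

**Remark 1.** The true $d$ is among the candidates. Hence the best level $\gamma$ over the certified delay vectors is no worse than that of a designer who knows $d$ and uses the noise bound $C\sigma$. If every $|b_i|$ exceeds $c_1n\sigma$, then $d$ is the only certified vector. In that case, and in the case of Corollary 1, the final design can be carried out at the original bound $\sigma$, with no loss.

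The resulting procedure is summarized below.

> **Algorithm 1.** Sub-optimal LQR synthesis with unknown delays
>
> **Given:** the data, $\sigma$, $D$, $Q$, $R$.
>
> 1. For each $d'\in\{0,\dots,D\}^m$, regress $X_+$ on $Z_{d'}$. Discard $d'$ if the least-squares residual has spectral norm above $\sigma\sqrt T$.
> 2. For each remaining $d'$, minimize $\gamma$ over the $\gamma$-regulators for $(d',C\sigma)$, to the desired tolerance.
> 3. Return the regulator with the smallest $\gamma$.

## 5. Examples

In both examples, $n=m=1$.

### 5.1 The True Delay Must Be Certified

Let $u$ be a binary input satisfying Assumption 2 with $D=2$, and consider the data
$$
x_t=u_{t-2}+(\sigma/2)u_{t-1}.
$$
The plant $(a,b)=(0,1)$ with delay 1 explains them with $w_t=(\sigma/2)u_t$. For small $\sigma$, the set $\Sigma_1(C\sigma)$ lies within $O(C\sigma)$ of this plant. Hence delay 1 is certified, with $K=0$.

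The plant $(a,-a)$ with delay 2 leaves the residual $(1-a\sigma/2)u_{t-1}+(\sigma/2)u_t$. It therefore belongs to $\Sigma_2(\sigma)$ whenever $|a-2/\sigma|\le1$, and $K=0$ does not stabilize it. Thus Theorem 2 fails without the hypothesis on the true delay.

Moreover, for any gain, the closed-loop matrices for $a=2/\sigma\pm1$ differ by a matrix with eigenvalue 2. They cannot both be strict contractions in one norm. So no common Lyapunov function exists for all consistent models, however small $\sigma$ is.

### 5.2 Delay Agreement Requires Order $\log D$ Transitions

Let $T\ge2$, and take any input with $0<|U_d|\le2\sqrt T$ for all $d\le D$. Put $\sigma=1/(2c_1)$. If $D+1>(1+8c_1)^T$, a volume comparison gives $d\ne d'$ with $|U_d-U_{d'}|\le\sigma\sqrt T$.

Choose $a\in(0,1)$ such that $(a^t)_{0\le t<T}$ is parallel to neither window, and generate noise-free data from $(a,1,d)$. Then $(a,1)$ lies in both $\Sigma_d(\sigma)$ and $\Sigma_{d'}(\sigma)$. As $x_0\to\infty$, the sets $\Sigma_d(C\sigma)$ and $\Sigma_{d'}(C\sigma)$ stay bounded, and their first coordinates converge to $a$. Both delays are then certified by $K=0$, but (4) fails. Hence (4) requires
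$$
T\ge\frac{\log(D+1)}{\log(1+8c_1)},
$$
whatever the value of $C$.

## 6. Concluding Remarks

For noise-free data, unknown delays cost exactly $n+1$ transitions. For noisy data with a sufficiently exciting input, the known-delay design can itself select the delays, provided that it is feasible for the true ones with a margin polynomial in $n$.

We have not optimized the exponent 9, and we do not know whether an absolute margin suffices. Algorithm 1 examines $(D+1)^m$ candidates, so an efficient search for many channels remains open. Measurement noise and input-output data are not covered.

## Appendix A. Proof of the Necessity in Theorem 1

Property (a) survives any extension of the input. Suppose therefore that it holds with $T=T_*-1$. For $j\ge0$, put
$$
h^i_j=(u^i_{t+n-j})_{t=0,\dots,N-2}\in\mathbb R^{N-1}.
$$
Fix a channel $i$ and delays $d_l$ for the other channels. Write $h_j=h^i_j$ and
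$$
\mathcal E=\operatorname{span}\{h^l_{d_l+s}:l\ne i,\ 0\le s\le n\}.
$$

**Step 1.** *There is no relation*
$$
\sum_{s=0}^n(p_sh_{j+s}-\chi_sh_{j'+s})\in\mathcal E \tag{A1}
$$
*with $j\ne j'$, $p_0\chi_0\ne0$, and $p$ not proportional to $\chi$.*

Suppose there is one. Set $d_i=j$, $y_t=u^i_{t-j'}$, $p(z)=\sum p_sz^{n-s}$ and $\chi(z)=\sum\chi_sz^{n-s}$. Then (A1) reads
$$
\chi(z)y=p(z)v^i+\sum_{l\ne i}p_l(z)v^l,\qquad\deg p_l\le n.
$$
The observer canonical form, with a suitable $x_0$, gives $x_{t+1}=Ax_t+Bv_t$ and $y_t=a^\top x_t+\beta^\top v_t$ for $0\le t<T$. Here $\beta_i=p_0/\chi_0\ne0$, and $b_i\neq0$ because $p$ is not proportional to $\chi$. Solve the output equation for $v^i_t$ and substitute it into the state equation. This produces a second model with delay $j'$ in channel $i$, contradicting (a).

**Step 2.** *Any $2n+1$ consecutive vectors $h_j$ form a basis modulo $\mathcal E$.*

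Suppose that $\sum_{s=0}^{2n}q_sh_{j+s}\in\mathcal E$ with $q\ne0$. After a shift, we may assume $q_0\ne0$. Take $j'=j+n$ and
$$
p=(q_0,\dots,q_{n-1},q_n+\lambda),\qquad\chi=(\lambda,-q_{n+1},\dots,-q_{2n}).
$$
For large $\lambda$, we have $p_0\chi_n\ne p_n\chi_0$, which contradicts Step 1. This independence holds for every channel, so the generators of $\mathcal E$ are independent too. The quotient has dimension $N-1-(m-1)(n+1)=2n+1$.

**Step 3.** Take $i=1$ and $j<j'$. The blocks $h_j,\dots,h_{j+n}$ and $h_{j'+n},\dots,h_{j'+2n}$ together contain $2n+2$ vectors. They satisfy a relation modulo $\mathcal E$, which involves both blocks by Step 2. Let $e,e'\in\{0,\dots,n\}$ be the positions of its first nonzero coefficients in the two blocks. Step 1, applied from these positions, shows that the relation has the form
$$
\sum_{s=0}^{n-\max(e,e')}\chi_s\left(\alpha h_{j+e+s}-\alpha'h_{j'+n+e'+s}\right)\in\mathcal E,\qquad\chi_0\alpha\alpha'\ne0. \tag{A2}
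$$
Choose one such relation, and call $(e,e')$ the *type* of $(j,j')$.

We claim that no infinite set of indices has all its pairs of one type other than $(n,0)$. Let $\omega_j=(h_j,\dots,h_{j+2n})$ modulo $\mathcal E$. Let $\mathcal V$ be the set of complex pairs $(\omega,\omega')$ that satisfy a relation of the given type with $\chi\ne0$ and $(\alpha,\alpha')\ne0$. This set is algebraic, since projection along a projective variety preserves algebraic sets. It contains no pair $(\omega_j,\omega_j)$, because $e<n+e'$ and $\omega_j$ is a basis.

If $j_1<j_2<\cdots$ were such an infinite set, consider
$$
\mathcal V_k=\{\omega':(\omega_{j_l},\omega')\in\mathcal V\text{ for all }l\le k\}.
$$
We have $\omega_{j_k}\in\mathcal V_{k-1}\setminus\mathcal V_k$. This is an infinite strictly descending chain of algebraic sets, which is impossible.

**Step 4.** Let $\mathcal E$ range over the spaces obtained from delays $d_l\in\{0,\dots,n+1\}$. Color each pair $j<j'$ by the types of $(j+s,j'+s)$, $0\le s\le n$, for all these $\mathcal E$. By Ramsey's theorem, some infinite set is monochromatic. By Step 3, all its types equal $(n,0)$. After renaming the indices, (A2) gives $j<j'$ with
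$$
h_{j+s}-c(\mathcal E,s)\,h_{j'+s}\in\mathcal E,\qquad c(\mathcal E,s)\ne0,\quad0\le s\le n.
$$
The coefficient does not depend on $s$. Otherwise, adding the relation for $s=0$ to another one would contradict Step 1.

Let $\mathcal E'$ arise from $\mathcal E$ by raising one delay by one. Then $\dim(\mathcal E+\mathcal E')\le\dim\mathcal E+1$. If $c(\mathcal E)\ne c(\mathcal E')$, both $h_{j'}$ and $h_{j'+1}$ would lie in $\mathcal E+\mathcal E'$, contradicting Step 2. So the coefficient is a single constant $c$.

By Step 2, the distinct generators of $\mathcal E$ and $\mathcal E'$ are jointly independent. Hence $h_{j+s}-ch_{j'+s}$ has the same expansion in both spaces. Raising the delays one at a time from $0$ to $n+1$ leaves no common generator, so $h_{j+s}=ch_{j'+s}$ for $0\le s\le n$.

This means that $u^1_{t-j}=cu^1_{t-j'}$ for $0\le t<T$. The delays $j$ and $j'$ are then interchangeable after rescaling $b_1$, which contradicts (a). ∎

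## Appendix B. Proof of Lemma 2

Put $\delta=\varepsilon/r=1/(C-1)$. The implied constants below do not depend on $c_0$. Steps 1–4 use only the certification of $d$.

**Step 1: Closed-loop responses.** For $\omega\in\mathbb R^n$, let $\varphi^\omega$ be the trajectory of $(\theta,d)$ under its regulator, starting from $\xi_0=E\omega$ and equal to zero before time 0. Let $|\omega|=1$. Averaging (5) over $w=\pm r|\zeta_t|_d\,\omega$ gives
$$
|\xi_{t+1}|_S^2+r^2|\zeta_t|_d^2\,|E\omega|_S^2\le|\xi_t|_S^2 .
$$
Summing over $t$, we find that $\varphi^\omega$ satisfies
$$
\sum_t|\zeta_t|_d^2\le\frac1{r^2},\qquad\sum_t|u_t|^2\le\frac{4T}{r^2}. \tag{B1}
$$

**Step 2: From the data to arbitrary trajectories.** A *segment* $\tau$ consists of states $x_j$, $|j|\le H$, and inputs $u^i_j$, $j\in L_i$. These determine $v_j$ and $v'_j$ for $|j|\le H$. Let $|\tau|_u$ be the Euclidean norm of the inputs, and put
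$$
|\tau|_w=\sum_{j=-H}^{H-1}|w_j|,\qquad w_j=x_{j+1}-Ax_j-Bv_j .
$$

Consider a linear functional $f_j=a^\top x_j+\beta^\top v_j+\beta'^\top v'_j$. Let $\eta$ be the Euclidean norm of its values on the data at $t=0,\dots,T-1$, and define
$$
\mu=\max_{t,\,|\omega|=1}|f_t(\varphi^\omega)|,\qquad\bar\eta=\eta+2H\varepsilon\mu .
$$
We claim that for every segment there is a vector $\tilde x$ such that
$$
\left|f_j(\tau)-a^\top A^{j+H}\tilde x\right|\le\frac{4\bar\eta}{\sqrt T}|\tau|_u+\left(\mu+\frac{8\bar\eta}r\right)|\tau|_w,\qquad|j|\le H. \tag{B2}
$$

Let $\mathcal D\tau$ be obtained from $\tau$ by subtracting, for each $j$, the response $\varphi^{w_j}$ started at time $j+1$. This removes all disturbances. It changes each $f_j$ by at most $\mu|\tau|_w$. By (B1), it changes the inputs by at most $2\sqrt T|\tau|_w/r$.

For $g$ supported in $[H,T-1-H]$, form the data combination $\tau^g_j=\sum_tg_t(x,u)_{t+j}$. It satisfies $|f_j(\tau^g)|\le\eta|g|$ and $|\tau^g|_w\le2H\varepsilon|g|$, so $|f_j(\mathcal D\tau^g)|\le\bar\eta|g|$. The linear map from $g$ to the inputs of $\mathcal D\tau^g$ differs from $\mathcal H$ by at most $4H\delta\sqrt T\le\sqrt T/4$.

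By Assumption 2, some $g$ with $|g|\le4|\mathcal D\tau|_u/\sqrt T$ makes the inputs of $\mathcal D\tau^g$ and $\mathcal D\tau$ equal. Their difference is a free response, and (B2) follows. The argument applies equally to complex segments.

**Step 3: Functionals without later inputs.** Let $\Lambda_+=\{i:d'_i>d_i\}$ and $\Lambda_-=\{i:d'_i<d_i\}$. We claim that
$$
\mu\lesssim n^{7/2}\eta/r\qquad\text{if }\beta'\text{ is supported in }\Lambda_- . \tag{B3}
$$
For $i\in\Lambda_-$, we have $v'^i_j=v^i_{j+k_i}$ with $k_i=d_i-d'_i\geq1$. Call $i$ *far* if $k_i>n$. Let $f^{\rm near}$ be $f$ without the far terms of $\beta'$.

*The far terms.* Suppose $\beta'_{\rm far}\ne0$. Take the disturbance-free segment that starts at rest and whose only nonzero inputs are $v'_{{\rm far},0}=\beta'_{\rm far}/|\beta'_{\rm far}|$. For $|j|\le n$, the value $f_j$ equals $|\beta'_{\rm far}|$ at $j=0$ and zero elsewhere. Any Toeplitz matrix formed from equally spaced values of $a^\top A^{j+H}\tilde x$ has rank at most $n$. By (B2), $|\beta'_{\rm far}|I_{n+1}$ is therefore entrywise within $4\bar\eta/\sqrt T$ of a singular matrix. Hence
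$$
|\beta'_{\rm far}|\lesssim n\bar\eta/\sqrt T, \tag{B4}
$$
and $f^{\rm near}$ has norm $O(n\bar\eta)$ on the data.

*A spliced trajectory.* Assume $\mu>0$. Since $d'\ge0$, we have $f_t(\varphi^\omega)=0$ for $t<0$, so $\mu$ is attained at some $t\ge0$. Shift that time to 0, and call the shifted response $\varphi$, with regressors $\zeta^\varphi_j$. It has no disturbance at times $j\ge0$. By (B1), $\zeta^\varphi_0=Z_dg$ for some $g$ with $|g|\le1/r$.

Define a segment $\tau$ by
$$
(x_j,v_j)=\begin{cases}\sum_{t\ge T/2}g_t\zeta_{t+j},&-H\le j\le0,\\[2pt]\zeta^\varphi_j-\sum_{t<T/2}g_t\zeta_{t+j},&0\le j\le H,\end{cases}
$$
where $\zeta_t$ denotes the data, and set its remaining inputs to zero. The two formulas agree at $j=0$. Therefore $|\tau|_w\le2H\delta$ and $|\tau|_u\lesssim n\sqrt T/r$.

Consider the times $jn$ with $|j|<2n$. At each of them, $f^{\rm near}$ involves only one of the two formulas, because it looks at most $n$ steps ahead. The data combinations contribute $O(n\bar\eta/r)$ to $f^{\rm near}$. By (B4), the far terms contribute $O(n^2\bar\eta/r)$ on $\tau$ and on $\varphi$. The right side of (B2) is also $O(n^2\bar\eta/r)$, since $2H\delta\mu\le\bar\eta/r$.

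Thus the sequence
$$
y_j=\begin{cases}0,&j<0,\\ f_{jn}(\varphi),&j\ge0\end{cases}
$$
is within $O(n^2\bar\eta/r)$ of $a^\top A^{jn+H}\tilde x$. The $2n\times2n$ matrix $Y=[y_{j-j'}]$ is then entrywise this close to a matrix of rank at most $n$. So its $(n+1)$-st singular value satisfies $s_{n+1}\lesssim n^3\bar\eta/r$.

On the other hand, $Y$ is triangular, its diagonal entries have modulus $\mu$, and all its entries have modulus at most $\mu$. Hence
$$
\mu^{2n}=|\det Y|\le\left(\|Y\|_F^2/n\right)^{n/2}s_{n+1}^n\le\left(2\sqrt n\,\mu\,s_{n+1}\right)^n .
$$
It follows that
$$
\mu\lesssim n^{7/2}\bar\eta/r\lesssim n^{7/2}\eta/r+n^{11/2}\delta\mu .
$$
For large $c_0$, the last term is absorbed, and (B3) follows.

**Step 4: Frequency responses.** For $\ell\in\mathbb R^n$, take
$$
f=\ell^\top(\theta\zeta-\theta'\zeta'),\qquad\nu=\sigma|\ell|+|\ell^\top B'_{\Lambda_+}| .
$$
Both models are consistent with the data, so $\eta\le2\varepsilon|\ell|$. The functional $f+\ell^\top B'_{\Lambda_+}v'_{\Lambda_+}$ is covered by Step 3, and its norm on the data is at most $2\sqrt T\nu$. By (B3) and (B1), $f$ satisfies
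$$
\mu\lesssim n^{7/2}\delta\nu/\sigma,\qquad\bar\eta\lesssim\sqrt T\left(\sigma|\ell|+n^{11/2}\delta\nu\right).
$$

Let $\mathcal Y\subset\mathbb C^{2H+1}$ be the $n$-dimensional space of sequences annihilated by the characteristic polynomial of $A$. Call a point $z$ of the unit circle *good* if it is not an eigenvalue of $A$ and the squared distance from $(z^j)_{|j|\le H}$ to $\mathcal Y$ is at least $(2H+1)/2$. The squared norm of the projection of this vector onto $\mathcal Y$ has mean $n$ over the circle. Hence the good set has normalized measure at least $3/4$, and it does not depend on $\ell$. If $z$ is good and $f_j(\tau)=\psi z^j$, then $|\psi|$ is at most $\sqrt2$ times the right side of (B2).

Define
$$
\Omega(z)=(zI-A')(zI-A)^{-1},\qquad\Delta(z)=\operatorname{diag}\left(z^{d_i-d'_i}\right).
$$
The segment with $u^i_j=\lambda_iz^{j+d_i}$ and $x_j=(zI-A)^{-1}(B\lambda+\omega)z^j$ has $w_j=\omega z^j$, and
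$$
f_j=\ell^\top\left[(\Omega-I)\omega+(\Omega B-B'\Delta)\lambda\right]z^j .
$$
Taking first $\lambda=0$ and then $\omega=0$, we obtain, for all good $z$ and all $\ell$,
$$
|\ell^\top(\Omega-I)|\lesssim n^{11/2}\delta\nu/\sigma,\qquad|\ell^\top(\Omega B-B'\Delta)|\lesssim n\sigma|\ell|+n^{13/2}\delta\nu . \tag{B5}
$$

**Step 5: A preliminary bound.** We show that $\|B'_{\Lambda_+}\|\lesssim n^2\sigma$. If $d'\le d$, there is nothing to prove. So assume that $d'$ is certified.

Let $\kappa=c_2n^2$, with $c_2\geq1$ to be chosen, and put
$$
\bar B=\frac{B_{\Lambda_+}}{\kappa\sigma},\quad\bar B'=\frac{B'_{\Lambda_+}}{\kappa\sigma},\quad M=(I+\bar B'\bar B'^\top)^{1/2},\quad\Pi=M^{-1}[I\ \ \bar B'] .
$$
Then $\Pi\Pi^\top=I$ and $\nu\le2\kappa\sigma|M\ell|$. Let $\Delta_+=\operatorname{diag}(I_n,\Delta_{\Lambda_+})$. By (B5), for good $z$,
$$
\left\|M^{-1}\Omega(z)[I\ \ \bar B]-\Pi\Delta_+(z)\right\|\le\vartheta,\qquad\vartheta\lesssim n/\kappa+n^{11/2}\kappa\delta . \tag{B6}
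$$
Choosing first $c_2$ and then $c_0$ large makes $n\vartheta$ smaller than any prescribed absolute constant.

The points that are good for both models form a set of measure at least $1/2$. Fix one of them, $z_0$. Multiply the matrix in (B6) on the right by $\Delta_+(z_0)^{-1}\Pi^\top$ and take determinants. This gives
$$
k\det\Omega(z)=P(z/z_0)+O(n\vartheta),\qquad P(z)=\det\left(\Pi\Delta_+(z)\Pi^\top\right),
$$
where $k$ does not depend on $z$. By the Cauchy–Binet formula, $P$ is a polynomial in $z^{-1}$ with nonnegative coefficients that sum to one. Its constant coefficient is $1/\det(I+\bar B'\bar B'^\top)$.

Now exchange the two models. This replaces $\Omega$ by $\Omega^{-1}$ and $\Lambda_+$ by $\Lambda_-$, and gives
$$
k'/\det\Omega(z)=P'(z/z_0)+O(n\vartheta),
$$
where $P'$ is again such a polynomial in $z^{-1}$. Multiply the two relations and compare with their value at $z=z_0$. We obtain $|1-PP'|\lesssim n\vartheta$ on a set $\mathcal G$ of measure at least $1/2$.

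Write $PP'=\sum_{j\ge0}\pi_jz^{-j}$. For each $j\ge1$,
$$
\int_{\mathcal G}\left(1-\operatorname{Re}z^{-j}\right)\ge\frac12-\frac1\pi>\frac16 .
$$
Hence $1-\pi_0\lesssim n\vartheta$, and we may assume that $\pi_0\ge1/2$. Then $\det(I+\bar B'\bar B'^\top)\le2$, so $\|B'_{\Lambda_+}\|\le\kappa\sigma$.

**Step 6: Conclusion.** We now have $\nu\lesssim n^2\sigma|\ell|$. For large $c_0$, (B5) gives $\|\Omega-I\|\le1/10$ and
$$
\|B_\Lambda-B'_\Lambda\Delta_\Lambda(z)\|\le\|B_\Lambda\|/10+O(n\sigma)
$$
for all good $z$. Since $\Delta_\Lambda$ is unitary, $\|B'_\Lambda\|\le1.1\|B_\Lambda\|+O(n\sigma)$.

Each diagonal entry of $\Delta_\Lambda$ has mean zero on the circle, so its average over the good set has modulus at most $1/3$. Averaging over that set yields
$$
0.9\|B_\Lambda\|\le\|B'_\Lambda\|/3+O(n\sigma).
$$
The last two inequalities imply (4). ∎
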